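# A Trace-Norm Law for Streaming Quantile Estimation over Overlapping Key Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A per-key quantile sketch estimates ranks to relative accuracy ε for each key that carries a θ fraction of a stream. Guo, Wang, Fan, Yang, and Wang showed that $O(\frac1{\theta\varepsilon})$ stored items suffice at constant failure probability. Their method needs the groups to be disjoint. The groups arising from several GROUP BY clauses, rollups, data cubes, and ranges overlap.

We determine the cost of overlap at constant failure probability. To each family of key groups we attach a number $s(\theta,\varepsilon)$, defined by trace norms of its incidence matrices. For every family, we give a mergeable sketch that retains $O(s)$ weighted items, not counting scratch space. Conversely, for ε below a universal constant, every summary needs $\Omega(s)$ items or $\Omega(s)$ further bits. This lower bound holds for every family under additive error ($\theta=1$). It holds for every θ if the family is closed under disjoint copies, as GROUP BY clauses on unbounded categorical attributes are. All constants are universal. For example, grouping by each of $t$ such attributes has optimal size $\Theta(\frac1{\theta\varepsilon}\min\{\sqrt t,\frac1\varepsilon\})$. When each key lies in at most $t$ groups, we also achieve failure probability δ with $O(\frac{\sqrt t}{\theta\varepsilon}\log^2\log\frac1\delta)$ items.

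**Additional Key Words and Phrases:** Quantiles, Sketches, Streaming algorithms, Discrepancy, Lower bounds

## 1 Introduction

The rank of a value in a dataset is the number of items that do not exceed it, and its quantile is the corresponding fraction. A streaming quantile sketch approximates ranks after one pass over the data. The **KLL sketch** [2] does so by repeatedly sorting a buffer, dropping every second item, and doubling the weight of the rest.

Measurements usually come with keys, and one wants a distribution for each frequent key. **KLL-Polymer** [1] provides this by grouping each buffer by key before sorting it. It stores $O(\frac1{\theta\varepsilon}\log^2\log\frac1\delta)$ items. Thus one shared sample costs about as much as the $1/\theta$ sketches that would be needed if the heavy keys were known in advance.

However, a record rarely has only one useful key. A latency measurement belongs to a client, to a server, and to several address prefixes, and an analyst may ask about any of them [6, 7]. Alternating within each client can erase a server entirely (Section 3.2). Keeping a sketch for each of $t$ groupings multiplies the size by $t$, while uniform sampling needs $\frac1{\theta\varepsilon^2}$ items. *How small can one summary be if it must serve a given family of groups?*

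In this paper, we show that the answer is governed by a matrix norm. Let $\tau(n,m)$ be the largest normalized trace norm of a group–key incidence matrix with at most $n$ columns and at most $m$ ones per row. Let $s(\theta,\varepsilon)$ be the largest $n$ with $\tau(n,\theta n)\ge\varepsilon\theta n$. We prove three results.

- **Upper bound (Theorem 5).** For every family, the mergeable sketch **KLL-Walk** retains $O(s)$ items and answers each query with probability at least $2/3$. Its time and scratch space depend on the family and are not counted.
- **Small failure probability (Theorem 6).** If each key lies in at most $t$ groups, an explicit variant retains $O(\frac{\sqrt t}{\theta\varepsilon}\log^2\log\frac1\delta)$ items. The bound of KLL-Polymer is the case $t=1$.
- **Lower bound (Theorem 9).** Let ε be small, and suppose that $\theta=1$ or that the family is closed under disjoint copies. Then every summary needs $\Omega(s)$ items or $\Omega(s)$ further bits, even if it is built offline and decoded arbitrarily. A sample with real weights, of total absolute value at most twice the stream length, also needs $\Omega(s)$ items.

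The lower bound is the main technical contribution. It rests on an uncertainty principle for the random walk traced by the key counts as the queried value increases. It loses no logarithmic factor, so the optimal size for a workload can be computed from singular values. Table 1 gives examples.

| Groups | Optimal size | Range |
|---|---|---|
| One attribute (per-key) | $\Theta(\frac1{\theta\varepsilon})$ | |
| Each of $t$ attributes | $\Theta(\frac1{\theta\varepsilon}\min\{\sqrt t,\frac1\varepsilon\})$ | |
| Rollup with $h$ levels | $\Theta(\frac{\sqrt h}{\theta\varepsilon})$ | $\varepsilon\le2^{-h}$ |
| Cube on $d$ attributes | $\Theta(\frac{2^{d/2}}{\theta\varepsilon})$ | $\varepsilon\le d^{-d}$ |
| One attribute and a numeric interval | $\Theta(\frac1{\theta\varepsilon}\log\frac1\varepsilon)$ | |

*Table 1. Optimal sizes in the sense of Definition 3, for $\delta=1/3$, small ε, and unbounded categorical attributes.*

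Section 2 defines the problem and reviews earlier work. Section 3 presents KLL-Walk. Section 4 treats small δ, proves the lower bound, and derives Table 1. Section 5 concludes.

## 2 Problem Definition and Related Work

### 2.1 Problem Definition

Throughout, $C,C',C_1,C_2$ and all implied constants are universal.

**Definition 1.** A **stream** is a sequence of $N$ items $(k,v)$, where $k$ is a key and $v$ is a value from an infinite ordered set. A **family** $\mathcal G$ is a collection of sets of keys, called **groups**, not all empty. The frequency $f_G$ counts the items with key in $G$, and $\mathrm{rank}(G,v)$ counts those among them with value at most $v$.

**Definition 2.** Let $\theta,\varepsilon\in(0,1]$. **Grouped quantile estimation** requires that, for each fixed stream, group, and value,
$$\left|\widehat{\mathrm{rank}}(G,v)-\mathrm{rank}(G,v)\right|\le\varepsilon\max\{f_G,\theta N\}$$
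with probability at least $1-\delta$. The **heavy-only** version requires this only when $f_G\ge\theta N$.

For singleton groups, this is the guarantee of KLL-Polymer. For $\theta=1$, it is additive error $\varepsilon N$.

**Definition 3.** A **summary of size $a$** is an unordered set of at most $a$ stream items together with at most $a$ bits. Answers are computed arbitrarily from these, from $N$, and from shared randomness. A **weighted sample of size $a$** consists of at most $a$ stream items with real weights of total absolute value at most $2N$. It answers a query by adding the weights of the matching items.

Every data structure of $a$ bits is a summary of size $a$.

**Definition 4.** A **pattern** of $\mathcal G$ is a matrix $A_{rj}=\mathbb I_{k_j\in G_r}$, for finite lists of groups and keys, with repetitions allowed. The family is **replicable** if, for every pattern $A$, each block-diagonal matrix of copies of $A$ is also a pattern.

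Any collection of GROUP BY clauses on nonempty sets of unbounded categorical attributes is replicable: use fresh attribute values for each copy.

**Definition 5.** Let $\|\cdot\|_*$ denote the sum of singular values. For a real matrix $A$ with $b$ columns, put
$$\tau(A)=\max_p\frac{\|P^{1/2}A\|_*}{\sqrt b},\qquad P=\mathrm{diag}(p),$$
where $p$ ranges over distributions on the rows. For real $1\le m\le n$, let $\tau(n,m)$ be the maximum of $\tau(A)$ over patterns with at most $n$ columns and at most $m$ ones per row. Finally,
$$s=s(\theta,\varepsilon)=\max\{n\ge1/\theta:\ \tau(n,\theta n)\ge\varepsilon\theta n\}.$$

Repeating a row does not change $\tau(A)$, so $\tau(n,m)$ is a maximum over finitely many matrices. It is monotone in both arguments. We have $1\le\tau(n,m)\le\sqrt m$, since $\|M\|_*\le\sqrt b\,\|M\|_F$. Hence $s$ exists and $\frac1{\theta\varepsilon}\le s\le\frac1{\theta\varepsilon^2}$.

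### 2.2 Single-Key and Per-Key Quantile Sketches

For one key in the comparison model, the GK sketch is the optimal deterministic summary [3, 4], and KLL achieves the optimal randomized bound $O(\frac1\varepsilon\log\log\frac1\delta)$ [2]. For disjoint keys, SQUAD [5] uses $O(\frac1{\theta\varepsilon^{1.5}}\log\frac1\delta)$ space, which KLL-Polymer [1] improves. We reuse three devices from [1, 2]: geometrically decreasing capacities, a sampler below the lowest level, and equal capacities at the top.

### 2.3 Discrepancy-Based Summaries

Compacting with a low-discrepancy coloring is a standard way to summarize a set system [8, 9]. The factorization norm $\gamma_2$ approximates hereditary discrepancy up to logarithmic factors [10], and it bounds prefix discrepancy with a $\sqrt{\log}$ loss [11, Lemma 5.19]. The subgaussian prefix colorings of Kulkarni, Reis, and Rothvoss [12] and Aden-Ali [13] remove this loss for a single query. Inserted into KLL, they already yield an $O(\frac{\gamma_2}{\theta\varepsilon})$ upper bound at constant δ.

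Reaching $s(\theta,\varepsilon)$ also requires errors that adapt to the size of each group, in the spirit of size-sensitive discrepancy [17]. The walk in our compactor is taken from the literature. It follows Liu, Sah, and Sawhney [14] and the compactly supported walk of Smirnov and Vershynin [15]; see also [16]. A different factorization norm gives upper bounds for turnstile streams [18].

### 2.4 Lower Bounds

Sharp or nearly sharp bounds are known for axis-parallel boxes when all queries must be accurate at once. They concern summaries [19], discrepancy [20, 21], and weighted samples [22]. Like Wei [20], we use a random instance with an exponentially strong probability estimate. Our estimate holds for arbitrary families and tolerates a constant fraction of wrong answers. Its central step is a discrete Cramér–Rao argument, related to the lower bounds on data-independent private noise of Edmonds, Nikolov, and Ullman [23].

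## 3 The KLL-Walk Algorithm

### 3.1 Data Structure and Operation

**Data Structure.** Fix a power of two $l\ge\max\{2^{13},1/\theta\}$. In a sketch of $N$ items, the top weight $W$ is the least of $1,2,4,\dots$ with $Wl\ge N$. The floor is $u=\max\{1,W/l\}$.

For each power of two $w\in[u,W]$ and each integer $q\ge0$, a buffer $B(w,q)$ holds items of weight $w$. Its capacity is
$$c(w)=\left\lceil l\sqrt{w/W}\right\rceil\in[\sqrt l,\,l].$$
The sketch also holds at most one *loose* item, of weight below $u$. A one-item sketch keeps its item in $B(1,0)$.

**Key Operation: Compaction.** Remove $c=c(w)$ items from $B(w,q)$ and sort them by value. Let their keys be $k_1,\dots,k_c$. Choose vectors $x_j,y_G$ with
$$\langle y_G,x_j\rangle=\mathbb I_{k_j\in G},\qquad\sum_j\|x_j\|_2^2\le c. \tag{1}$$
We use the vectors of Lemma 2(b) below, with $n=l$ and $m=\theta l$.

Put $\zeta_j=(x_j,1)/9$. In the space of these vectors, let $\varphi$ be the density whose coordinates are independent, each with density $\cos^2(\pi x/2)$ on $[-1,1]$.

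1. Draw $Z_0\sim\varphi$. For $j=1,\dots,c$, propose $Z'=Z_{j-1}\pm\zeta_j$ with a uniform sign, and accept with probability $\min\{1,\varphi(Z')/\varphi(Z_{j-1})\}$. Let $\xi_j$ be the sign if the proposal is accepted, and $0$ otherwise. Put $Z_j=Z_{j-1}+\xi_j\zeta_j$.
2. If more than $c/2$ entries of $\xi$ are zero, start again.
3. Let $\sigma=\sum_j\xi_j$. Set to zero the first $|\sigma|$ entries having the sign of $\sigma$.
4. Drop the items with $\xi_j=-1$. Move those with $\xi_j=1$ to $B(2w,0)$, and those with $\xi_j=0$ to $B(w,q+1)$.

**Merge and Insertion.** To merge two sketches, add their counts, recompute $W$ and $u$, and unite corresponding buffers. All items of weight below $u$ become loose.

While two loose items remain, with weights $w_1$ and $w_2$, perform a *sampler step*. Keep one of them with probability proportional to its weight, and give it weight $w_1+w_2$. If this is at least $u$, split off a copy of weight $u$ into $B(u,0)$. Any positive remainder stays loose.

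Finally, compact overfull buffers until none remains. An insertion is a merge with a one-item sketch.

**Query.** Return the total weight of the stored items with key in $G$ and value at most $v$.

### 3.2 A Running Example

Consider a toy buffer of eight unit-weight items with values $1,\dots,8$. Their keys pair a client $A$ or $B$ with a server $X$ or $Y$:
$$AX,\ BX,\ AY,\ BY,\ AX,\ BX,\ AY,\ BY.$$
Grouping by client and keeping the odd positions retains every $X$ item and no $Y$ item. The signs $(+,-,-,+,+,-,-,+)$ instead alternate within both clients and both servers. They give $\widehat{\mathrm{rank}}(X,5)=4$, against a true rank of $3$. Exact alternation is impossible for general families, and the walk is a substitute for it.

### 3.3 Space Complexity

We begin with the standard dual form of τ, which is a transposed version of the norm $\gamma_F$ in [23].

**Lemma 1.** *Every real matrix $A$ with $b$ columns has a factorization $A_{rj}=\langle y_r,x_j\rangle$ with $\sum_j\|x_j\|_2^2\le b$ and $\|y_r\|_2\le\tau(A)$ for all $r$.*

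*Proof.* Consider the vectors that dominate $(\|y_r\|_2^2)_r$ for some factorization with $\sum_j\|x_j\|_2^2\le b$. They form a closed convex set, as one sees from Gram matrices. If this set misses the constant vector $\tau(A)^2$, a distribution $p$ separates them strictly. After a perturbation, $p$ has full support. But $\|M\|_*=\min_{M=YX}\|Y\|_F\|X\|_F$, so the least value of $\sum_rp_r\|y_r\|_2^2$ is $\|P^{1/2}A\|_*^2/b\le\tau(A)^2$, a contradiction. □

**Lemma 2.** *Let $1\le m\le n$.*

*(a) For $\kappa\ge1$, we have $\tau(\kappa n,\kappa m)\le C\kappa^{0.73}\tau(n,m)$.*

*(b) Any list of $c\le n$ keys has vectors satisfying (1) with $\|y_G\|_2\le C\tau(n,m)(1+g/m)^{3/4}$, where $g$ is the number of listed keys in $G$.*

*Proof.* (a) Suppose first that $m\ge10^5$, and let $A,p$ attain $\tau=\tau(n,m)$ with $b$ columns. Pair the columns and split each pair randomly between sets $J_1$ and $J_2$. Place any leftover column randomly. Each side has at most $0.6n$ columns.

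A row's number of ones on a side has mean at most $m/2$ and variance at most $m/4$. Let $\beta_e$ be the $p$-mass of the rows with more than $0.6m$ ones in $J_e$. By Chebyshev's inequality, some split has $\beta_1+\beta_2\le50/m$. Writing $\tau'=\tau(0.6n,0.6m)$, the triangle inequality gives
$$\tau\sqrt b\le\sum_{e=1}^2\sqrt{|J_e|}\left(\tau'+\sqrt{\beta_e}\,\tau\right)\le\sqrt{2b}\,\tau'+\sqrt{50b/m}\,\tau.$$
Thus $\tau\le1.45\,\tau'\le(5/3)^{0.73}\tau'$.

Now start from $(\kappa n,\kappa m)$ and iterate this inequality until the second argument is at most $m$ or below $10^5$. In the latter case, the remaining factor is at most $\sqrt{10^5}\le\sqrt{10^5}\,\tau(n,m)$.

(b) Take the pattern with one row for each distinct intersection of a group with the list. Divide each row by its factor $(1+g/m)^{3/4}$. By (a), the rows with $2^e\le1+g/m<2^{e+1}$ now form a matrix of τ-value $O(2^{-0.02e}\tau(n,m))$. Sum over $e\ge0$, apply Lemma 1, and undo the scaling. □

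Since $\tau(2s,2\theta s)<2\varepsilon\theta s$, part (a) implies
$$\frac{\tau(n,\theta n)}{\theta n}\le C\varepsilon\left(\frac{2s}n\right)^{0.27}\qquad(n\ge2s). \tag{2}$$
In particular, changing ε by a constant factor changes $s$ by at most a constant factor.

**Lemma 3.** *The final vector ξ of a compaction has a symmetric distribution, sums to zero, and has at most $3c/4$ zeros. For each query $(G,v)$, the compaction changes the estimate by $wX$, where*
$$|X|\le18\|y_G\|_1+18,\qquad\mathbb Ee^{\lambda X}\le e^{C\lambda^2(\|y_G\|_2^2+1)}\quad(\lambda\in\mathbb R).$$

*Proof.* Consider one attempt of step 1. The probability flow between $Z$ and $Z+\zeta_j$ is $\frac12\min\{\varphi(Z),\varphi(Z+\zeta_j)\}$ in both directions. Hence every $Z_j$ has density $\varphi$. The rejection probability is
$$\tfrac12\|\varphi-\varphi(\cdot+\zeta_j)\|_1\le\|\sqrt\varphi-\sqrt\varphi(\cdot+\zeta_j)\|_2\le\|\partial_{\zeta_j}\sqrt\varphi\|_2=\tfrac\pi2\|\zeta_j\|_2.$$
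The equality holds because the partial derivatives of $\sqrt\varphi$ are orthogonal and have norm $\pi/2$. By (1), the expected number of rejections is at most $\frac{\pi\sqrt2}{18}c<c/4$. An attempt therefore succeeds with probability at least $1/2$.

The last coordinate of the walk shows that $|\sigma|\le18$. So at most $c/2+18\le3c/4$ entries end up zero. Negating $Z_0$ and all proposed signs negates ξ, both before and after step 3, and preserves success. This proves symmetry.

Let $j$ be the number of items with value at most $v$. Before step 3, the signed count for the query is
$$X_0=9\langle(y_G,0),\,Z_j-Z_0\rangle,$$
so $|X_0|\le18\|y_G\|_1$. Hoeffding's lemma and Cauchy–Schwarz give $\mathbb E\cosh(\lambda X_0)\le e^\alpha$, where $\alpha=162\lambda^2\|y_G\|_2^2$. Conditioned on success, this expectation is at most $1+2(e^\alpha-1)\le e^{2\alpha}$, and by symmetry it equals the moment generating function. Step 3 adds a symmetric variable bounded by $18$. Another application of Cauchy–Schwarz finishes the proof. □

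From now on, fix any tree of merges over $N$ items. The symbols $W$ and $u$ refer to the final sketch, and the weight $w=W2^{-i}$ has *depth* $i$. If $N\le l$, the sketch is exact. We therefore assume $N>l$, so that $N/l\le W<2N/l$.

**Lemma 4.** *Over the whole merge tree, the following always hold.*

*(a) At depth $i$ there are at most $4\cdot2^{3i/2}$ compactions, all with $q\le4i$.*

*(b) Each sampler step changes an estimate by at most $u$, with conditional mean zero. The conditional variances sum to at most $4uN$. If $u=1$, there are no sampler steps.*

*Proof.* All operations conserve total weight. Regard it as $N$ unit tokens, with promoted items inheriting the tokens of dropped ones. Floors never decrease, so each token visits buffers in lexicographically increasing order of $(w,q)$. Hence at most $N/w$ items ever enter $B(w,0)$. By Lemma 3, at most $(3/4)^qN/w$ ever enter $B(w,q)$.

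Capacities only decrease as sketches grow, so each compaction at depth $i$ removes at least $l2^{-i/2}$ items. Since $N/w\le2^il$, the buffer $B(w,q)$ is compacted at most $(3/4)^q2^{3i/2}$ times. This proves (a).

A sampler step is unbiased and has variance at most $w_1w_2$. Track the sum of the squared weights of all loose items. Combining two items raises it by $2w_1w_2$. It decreases only at a split, by at most $3u'^2$ when the floor is $u'$. There are at most $N/u'$ splits at that floor, and the final value is at most $uN$. Thus $2\sum w_1w_2\le uN+3N\sum_{u'\le u}u'\le7uN$, which proves (b). □

**Theorem 5.** *For every family and all $\theta,\varepsilon\in(0,1]$, KLL-Walk with $l=\Theta(s(\theta,\varepsilon))$ solves grouped quantile estimation with $\delta=1/3$ under any fixed tree of merges. Between operations, it is both a weighted sample and a summary of size $O(s(\theta,\varepsilon))$.*

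*Proof.* By Lemma 4(a), at most $4i+2$ buffers at depth $i$ are nonempty. The number of items is thus $O(\sum_i(i+1)l2^{-i/2})=O(l)$. Listing the items in a fixed order, we can name the buffer of each with $O(i+1)$ bits, for $O(l)$ bits in total. The loose weight is determined by $N$.

Put $m=\theta l$ and $\tau=\tau(l,m)$. Fix a query $(G,v)$ and let $F=\max\{f_G,\theta N\}$. The error is a martingale over the compactions and sampler steps. We bound the sum $V$ of its conditional variances.

Let $\Phi_{i,q}$ be the total weight of the items of $G$ that ever enter $B(w,q)$, where $w=W2^{-i}$. Call an item *upstream* if it lies in a lexicographically earlier buffer, or is loose in a sketch with floor at most $w$. Only upstream items can give rise to upstream items or to entries into $B(w,q)$. Every random step preserves the expected weight of each item involved. Hence the weight of $G$ that has entered so far, plus its upstream weight, is a supermartingale starting at $f_G$. It follows that $\mathbb E\Phi_{i,q}\le f_G$.

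By Markov's inequality and a union bound, with probability at least $5/6$,
$$\Phi_{i,q}\le48(i+1)^3F\qquad\text{for all }i\ge0\text{ and }q\le4i. \tag{3}$$

By Lemmas 2(b) and 3, a compaction involving $g$ items of $G$ has variance $O(w^2\tau^2(1+(g/m)^{3/2}))$. Over all compactions of one buffer, $\sum g^{3/2}\le(\Phi_{i,q}/w)^{3/2}$. Lemma 4 now gives
$$V\le\frac{8N^2}{l^2}+C\tau^2W^2\sum_{i\ge0}2^{-i/2}\left(1+\sum_{q\le4i}\left(\frac{\Phi_{i,q}}{Wm}\right)^{3/2}\right).$$
We have $\theta N\le Wm<2\theta N$. So whenever (3) holds,
$$V\le C'\left(\frac\tau m\right)^2(\theta N)^2\left(\frac F{\theta N}\right)^{3/2}\le C'\left(\frac\tau m\right)^2F^2.$$
By (2), this is at most $\varepsilon^2F^2/6$ when $l$ is a sufficiently large constant multiple of $s$.

Stop the martingale just before its accumulated conditional variance exceeds $\varepsilon^2F^2/6$. By Chebyshev's inequality, the stopped error exceeds $\varepsilon F$ with probability at most $1/6$. Under (3), no stopping occurs. The total failure probability is at most $1/3$. □

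## 4 Reducing the Failure Probability and Matching the Space

### 4.1 Fixed Capacity for Top Levels

The median of $O(\log\frac1\delta)$ independent sketches has failure probability δ. When overlap is bounded, the deterministic bound in Lemma 3 allows a much smaller dependence.

**Theorem 6.** *Suppose each key lies in at most $t$ groups, and let $\delta\le1/16$. A mergeable variant of KLL-Walk retains $O(\frac{\sqrt t}{\theta\varepsilon}\log^2\log\frac1\delta)$ items and answers each query within $\theta\varepsilon N$ with probability at least $1-\delta$.*

*Proof.* In (1), let $x_j$ be the indicator vector of the groups containing $k_j$, divided by $\sqrt t$. Let $y_G=\sqrt t\,e_G$. Keep one buffer per weight, and return items with $\xi_j=0$ to that buffer. Put $L=\lceil\log_2\ln(4/\delta)\rceil$ and $W'=W/2^L$, and use
$$u=\max\{1,W'/l\},\qquad c(w)=\left\lceil l\min\{1,\sqrt{w/W'}\}\right\rceil.$$
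The sketch retains $O(Ll)$ items. Each compaction permanently removes at least a quarter of its items from their level. By the token argument, there are at most $4N/(w\,c(w))$ compactions at weight $w$, and Lemma 4(b) still holds.

Let $\Delta=\theta\varepsilon N/3$. The error has three parts.

- A compaction contributes at most $36\sqrt t\,w$. The at most $L$ weights above $W'$ therefore contribute at most $144L\sqrt t\,N/l$.
- Over compactions with $w\le W'$, the sum of $tw^2$ is $O(tN^2/(2^Ll^2))$. By Lemma 3 and the exponential supermartingale bound, they contribute more than Δ with probability at most $2\exp(-\Omega(2^Ll^2\theta^2\varepsilon^2/t))$.
- If $u>1$, then $u\le2N/(2^Ll^2)$. Freedman's inequality [24] states that a martingale with increments bounded by $u$ and total conditional variance at most $V$ deviates by Δ with probability at most $2\exp(-\Delta^2/(2V+2u\Delta/3))$. For the sampler, this is $2\exp(-\Omega(2^Ll^2\theta^2\varepsilon^2))$.

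Taking $l=\Theta(L\sqrt t/(\theta\varepsilon))$, with a large enough constant, bounds all three parts by Δ with probability at least $1-\delta$. □

### 4.2 Space Lower Bound

Call a nonzero 0/1 matrix **extremal** if no submatrix has a larger τ-value. Fix an extremal matrix $A$ with $b$ columns. Let $p$ attain $\tau=\tau(A)$, let $y_r,x_j$ come from Lemma 1, and put $D=\tau/50$.

Given a guess $\eta_r$ for each row, say that row $r$ is *wrong* at $z\in\mathbb Z^b$ if $|(Az)_r-\eta_r|>D$. Let $\mathrm{bad}_\eta(z)$ be the $p$-mass of the wrong rows. The next lemma says that a distribution of counts on which the guesses are mostly right must change noticeably when one item is added.

**Lemma 7 (Uncertainty Principle).** *Let $\psi\ge0$ be a finitely supported function on $\mathbb Z^b$ with $\|\psi\|_2=1$. Put*
$$\beta=\sum_z\psi(z)^2\,\mathrm{bad}_\eta(z),\qquad\rho_j=\sum_z\psi(z)\psi(z+e_j),\qquad\rho=\frac1b\sum_j\rho_j.$$
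*If $\beta\le1/2$, then $\rho\le1-1/1000$.*

*Proof.* Write $\psi_j^\pm(z)=\psi(z\pm e_j)$, and note that $0\le\rho_j\le1$.

*Case 1: $D\ge1/2$.* Take the polar decomposition $M=P^{1/2}A=U|M|$, and set $H_{rj}=\sqrt{p_r/b}\,U_{rj}$. Since $U$ has operator norm at most one, any Hilbert space vectors $a_r,c_j$ satisfy
$$\Big|\sum_{r,j}H_{rj}\langle a_r,c_j\rangle\Big|\le\Big(\sum_rp_r\|a_r\|^2\Big)^{1/2}\Big(\frac1b\sum_j\|c_j\|^2\Big)^{1/2}. \tag{4}$$

The numbers $\mu_j=\sum_rH_{rj}A_{rj}=|M|_{jj}/\sqrt b$ are nonnegative and sum to τ. For any set $K$ of columns, extremality gives
$$\sum_{j\in K}\mu_j\le\|M_K\|_*/\sqrt b\le\tau\sqrt{|K|/b}.$$
Apply this to $K=\{j:1-\rho_j>\alpha\}$ and integrate over $\alpha\in[0,1]$. By concavity of the square root,
$$\sum_j\mu_j(1-\rho_j)\le\tau\sqrt{1-\rho}. \tag{5}$$

Let χ clip a real number to $[-D-1,D+1]$. Define
$$g_r(z)=\chi\big((Az)_r-\eta_r\big),\qquad h_r(z)=1-\chi\big((Az)_r-\eta_r+1\big)+g_r(z).$$
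Then $0\le h_r\le1$, and $h_r$ vanishes unless row $r$ is wrong. Since $A$ is a 0/1 matrix, $g_r(z+e_j)-g_r(z)=A_{rj}(1-h_r(z))$. Summation by parts gives
$$A_{rj}\rho_j=\langle g_r\psi,\ \psi_j^--\psi_j^+\rangle+\langle y_r\otimes h_r\psi,\ x_j\otimes\psi_j^+\rangle.$$
Multiply by $H_{rj}$, sum, and apply (4) to each term. We have $\|g_r\psi\|_2\le D+1$ and $\sum_rp_r\|h_r\psi\|_2^2\le\beta$, so
$$\sum_j\mu_j\rho_j\le2(D+1)+\tau\sqrt\beta. \tag{6}$$
In this case $2(D+1)\le6D=0.12\tau$. Adding (5) and (6) yields $\sqrt{1-\rho}\ge0.88-\sqrt{1/2}>0.17$, which suffices.

*Case 2: $D<1/2$.* Call a row *reliable* if it is wrong with probability at most $3/4$ under $\psi^2$. The other rows have $p$-mass at most $2/3$. Let $K$ be the set of columns with a one in some reliable row. The triangle inequality and extremality give
$$\tau\sqrt b\le\tau\sqrt{2b/3}+\tau\sqrt{|K|},$$
so $|K|\ge b/30$.

Take $j\in K$ and a reliable row $r$ with $A_{rj}=1$. On each lattice line in direction $e_j$, row $r$ is right at no more than one point. The total variation of $\psi^2$ along that line is at least twice its value at that point. Summing over lines,
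$$\frac12\le\sum_z\left|\psi(z+e_j)^2-\psi(z)^2\right|\le\|\psi_j^+-\psi\|_2\,\|\psi_j^++\psi\|_2=2\sqrt{1-\rho_j^2}.$$
Thus $\rho_j\le31/32$ for $j\in K$, and $1-\rho\ge1/960$. □

Now draw $T$ independent *steps*. Step $v$ consists of a uniform column $j_v$ and a fair coin that declares it active or inactive. Let $S_v\in\mathbb Z^b$ count the columns of the active steps among the first $v$.

**Lemma 8.** *There are constants $C_1,C_2\ge1$ with the following property. Let $T\ge C_1b$. Suppose an encoder sees all steps and sends at most $a$ of them, with their positions, together with at most $a$ bits. Suppose a decoder then estimates $(AS_v)_r$ within $D$ with probability at least $5/8$, where $r\sim p$ and $v$ is uniform in $\{0,\dots,T-1\}$. Then $a\ge T/C_2$.*

*Proof.* Put $\lambda=1/2000$. One step of the walk acts on functions by
$$\mathsf Q\psi=\tfrac12\psi+\tfrac1{2b}\sum_j\psi_j^-.$$
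For a unit vector ψ, we have $\|\mathsf Q\psi\|_2^2\le(1+\rho)/2\le1$. Let $\mathsf M_\eta$ be multiplication by $e^{-\lambda\,\mathrm{bad}_\eta}$. We claim that every finitely supported $\phi\ge0$ satisfies
$$\|\mathsf Q\mathsf M_\eta\phi\|_2\le e^{-\lambda/2}\|\phi\|_2. \tag{7}$$
Scale φ so that $\psi=\mathsf M_\eta\phi$ is a unit vector. Jensen's inequality gives $\|\phi\|_2^2\ge e^{2\lambda\beta}$, which proves (7) if $\beta>1/2$. Otherwise, Lemma 7 gives $\|\mathsf Q\psi\|_2^2\le1-\lambda$, and (7) follows again.

By averaging, fix the randomness of the encoder and the decoder. Let $\eta^v$ be the vector of decoded answers at $v$, and put $R=\sum_{v<T}\mathrm{bad}_{\eta^v}(S_v)$. Then $\mathbb ER\le3T/8$, so $R\le2T/5$ with probability at least $1/16$.

Next, fix a set $I$ of at most $a$ positions and a bit string, whether or not the encoder chooses them. Define $R$ from the answers decoded from this string and the steps in $I$. Condition on those steps. All the answers are now fixed, and the other steps remain independent.

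Start from the point mass $\phi_0$ at the origin, and put $\phi_{v+1}=\mathsf Q_{v+1}\mathsf M_{\eta^v}\phi_v$. Here $\mathsf Q_v$ is the known translation if $v\in I$, and is $\mathsf Q$ otherwise. The function $\phi_T$ is supported on at most $\binom{T+b}b$ points. By (7),
$$\mathbb Ee^{-\lambda R}=\|\phi_T\|_1\le\binom{T+b}b^{1/2}e^{-\lambda(T-a)/2}.$$

Apply Markov's inequality, and take a union bound over $I$ and the string. This gives
$$\frac1{16}\le2^{a+1}\binom T{\le a}\binom{T+b}b^{1/2}e^{-\lambda T/10+\lambda a/2}.$$
We may assume $1\le a\le T$. Taking logarithms,
$$T=O\left(a\log\frac{2T}a+b\log\frac{2T}b\right).$$
For large $C_1$, the second term accounts for at most $T/2$. Hence $a=\Omega(T)$. □

**Theorem 9 (Space Lower Bound).** *There is a universal $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $\delta=1/3$. Suppose that $\theta=1$ or that $\mathcal G$ is replicable.*

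*(a) Every summary for grouped quantile estimation has worst-case size $\Omega(s(\theta,\varepsilon))$.*

*(b) So does every weighted sample.*

*(c) If $\theta\le1/2$, so does the state of every one-pass algorithm for the heavy-only version, measured as a summary.*

*Proof.* Put $\Lambda=40600\,C_1$, $\varepsilon_0=1/\Lambda$, and $n=s(\theta,\Lambda\varepsilon)$. By (2), $n=\Omega(s(\theta,\varepsilon))$. Let the pattern $A$ attain $\tau=\tau(n,\theta n)\ge\Lambda\varepsilon\theta n$ with $b$ columns.

We may assume $b>n/2$. If $\mathcal G$ is replicable, take $\lfloor n/b\rfloor$ block-diagonal copies of $A$. If $\theta=1$, repeat every column that many times. Neither operation decreases the τ-value or violates the constraints. Since $A$ attains the maximum, it is extremal.

Draw $T=\lceil C_1n\rceil$ steps, and label $T+2$ increasing values by $0,\dots,T+1$. Step $v$ produces an item with the key of column $j_v$. Its value is $v$ if the step is active, and $T+1$ otherwise. Then
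$$\mathrm{rank}(G_r,v)=(AS_v)_r\qquad(v<T).$$
Each row has at most $2\theta b$ ones, so $f_{G_r}\le200\theta T$ except with probability $1/100$. Our constants ensure that
$$203\,\varepsilon\theta T\le\tau/100=D/2. \tag{8}$$

(a) The summary answers within $D/2$ with probability at least $2/3-1/100>5/8$. Lemma 8 applies.

(c) The decoder resumes the algorithm from its state. It appends $\lceil2\theta T\rceil$ items with a key in $G_r$ and value $T+1$, or answers zero if $G_r$ is empty. The stream length is now at most $2T$, so $G_r$ is heavy. The queried rank is unchanged, and the frequency is at most $203\theta T$ except with probability $1/100$. By (8), Lemma 8 applies again.

(b) We round the weights so that few bits describe them. The rounding is by stochastic error feedback, as in [25]. Suppose the sample has size $1\le a\le T$. Discard the items of value $T+1$, and index the rest by $e=1,2,\dots$ in value order.

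If item $e$ has weight $w_e$ and column $j$, put
$$\nu_e=\max\{1,\|x_j\|_2\},\qquad\bar x_e=x_j/\nu_e,\qquad\omega_e=500\,\nu_ew_e.$$
Starting from $Y_0=0$, round $\omega_e-\langle Y_{e-1},\bar x_e\rangle$ without bias to an adjacent integer $\hat\omega_e$. Set $Y_e=Y_{e-1}+(\hat\omega_e-\omega_e)\bar x_e$.

Then $Y_e$ equals $(I-\bar x_e\bar x_e^\top)Y_{e-1}$ plus $\bar x_e$ times a noise term of conditional mean zero and variance at most $1/4$. Since $(I-xx^\top)^2+xx^\top\preceq I$ whenever $\|x\|_2\le1$, induction gives $\mathbb EY_eY_e^\top\preceq I/4$.

Replace $w_e$ by $\hat\omega_e/(500\nu_e)$. Each answer changes by $\langle y_r,Y_e\rangle/500$, where $e$ is the last index with value at most $v$. By Chebyshev's inequality, this exceeds $\tau/100=D/2$ in absolute value with probability at most $1/100$.

We also have $\mathbb E|\hat\omega_e|\le|\omega_e|+1$. A self-delimiting code for these integers therefore has expected length
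$$O\Big(\mathbb E\sum_e\big(1+\log(1+|w_e|)+\log(1+\nu_e)\big)\Big)=O\Big(a\log\frac{2T}a\Big).$$
Here we used concavity, the bound $\sum_e|w_e|\le2T$, and the bound $\mathbb E\sum_e\nu_e\le\mathbb E\sum_{v\le T}(1+\|x_{j_v}\|_2)\le2T$.

Give up if the code is longer than $100$ times its expected length. The total failure probability is at most $1/3+3/100<3/8$. Lemma 8 gives $a\log(2T/a)=\Omega(T)$, and hence $a=\Omega(T)$. □

### 4.3 Analysis and Discussion

A rollup groups by each nonempty prefix of a list of attributes. A cube groups by each nonempty subset. In the last row of Table 1, a key is a pair $(k,x)$ and a group is $\{k\}\times[x_1,x_2]$.

**Corollary 10.** *For $\delta=1/3$, every $\theta\in(0,1]$, and $\varepsilon\le\varepsilon_0$ in the listed ranges, Table 1 gives the optimal size of both summaries and weighted samples.*

*Proof.* All these families are replicable. By Theorems 5 and 9, it suffices to estimate $\tau(n,m)$ for $n\ge m\ge1/\varepsilon$. If each key lies in at most $t$ groups, the factorization in Theorem 6 shows that $\tau(n,m)\le\min\{\sqrt t,\sqrt m\}$. This gives the upper bounds in the first four rows.

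*Separate attributes.* Every 0/1 matrix with at most $t$ rows is a pattern. Take the 0/1 version of a Hadamard matrix whose order $b$ is the largest power of two not exceeding $\min\{t,m\}$. Uniform row weights give τ-value at least $(\sqrt b-1)/2$. Together with $\tau(n,m)\ge1$, this is $\Omega(\sqrt{\min\{t,m\}})$.

*Rollup.* Take a binary hierarchy with $b=2^h$ leaves, and give each group at level $i$ weight $1/(h2^i)$. Then
$$A^\top PA/b=\frac1h\sum_{i=1}^h4^{-i}\Pi_i,$$
where $\Pi_i$ projects onto the functions that are constant on each level-$i$ group. Level $i$ contributes $2^{i-1}$ new eigenvalues, each at least $4^{-i}/h$. Thus $\tau(A)\ge\sqrt h/2$.

*Cube.* Stack an all-ones row on the $d\times d$ identity. Give that row weight $1/2$ and each other row weight $1/(2d)$. The normalized singular values sum to at least $\sqrt2(1-\frac1{2d})$. Fixing the first attribute, the $(d-1)$-th tensor power of this matrix is a pattern. It has $d^{d-1}$ columns and τ-value at least $2^{(d-1)/2}/2$.

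*Intervals.* Sort the columns by $(k,x)$. Each row is a disjoint union of $O(\log m)$ dyadic runs of length at most $m$, and each column lies in $O(\log m)$ such runs. So $\tau(n,m)=O(\log m)$. The triangular all-ones matrix of order $\lfloor m\rfloor$ is a pattern with trace norm $\Omega(m\log m)$ [10], which gives the matching bound. □

The last example separates quantiles from counts. Evenly spaced items in the order of $(k,x)$ give a sample of size $O(\frac1{\theta\varepsilon})$ that estimates every group's frequency. Ranks cost a further factor of $\log\frac1\varepsilon$.

The results have three limits. First, they determine size in the sense of Definition 3. For memory measured purely in bits, the two bounds differ by the length of an item and an additive $O(\log N)$. Second, the general compactor needs the factorization of Lemma 2(b), which may be expensive to compute. The compactor of Theorem 6 uses only group membership, with one scratch number per group that meets the buffer. Third, replicability cannot simply be dropped for small θ. If the only group contains all keys, then $s=\frac1{\theta\varepsilon}$, while KLL uses $O(1/\varepsilon)$ items.

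## 5 Conclusion

At constant failure probability and small ε, the optimal size of a grouped quantile summary is $\Theta(s(\theta,\varepsilon))$. This holds for every replicable family, and for every family under additive error. A mergeable sketch attains the bound, so in these cases streaming and merging cost only a constant factor over an offline summary. Per-key estimation is the case $\tau=1$. The optimal dependence on δ for a general family, and the optimal size for non-replicable families with small θ, are not settled here.
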